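# The Worst-Case Error of Maximum Entropy Approximations to Binary Distributions

Claude

*Autonomous unpublished manuscript*

A distribution on $n$ binary variables can be approximated by storing its $k$th order component distributions and forming their extension of maximum entropy. This paper asks how bad the result can be. The additive error is at most $n\log 2-\log R$, where $R$ is the number in Rao's bound for orthogonal arrays of strength $k$. This is attained whenever an array with $R$ rows exists, and for each fixed $k$ it is correct to within a bounded term. For pairs the worst error is $n\log2-\log n+o(1)$.

The largest ratio of the entropy of the approximation to that of the true distribution is determined, up to absolute constant factors, for all $1\le k<n$. It is
$$\frac{n}{k^2}+\frac{n}{k\log(2n/k)},$$
and for fixed $k$ it is $(1+o(1))\,n/k^2$. When $k\ge\log n$, the worst-case ratio of the best product approximation is larger by a factor of order at least $\log(2n/k)$.

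## I. INTRODUCTION

Lewis (1959) proposed to avoid the $2^n$ registers of an $n$th order binary distribution by keeping only low order components. He measured the error by relative entropy and chose the extension of maximum entropy. His method compares two product approximations without knowledge of the true distribution, but it does not say how far the chosen approximation may be from that distribution.

Ay (2002) posed the general problem of maximizing this error. For binary variables and $k=1$ the answer is $(n-1)\log2$ (Ay and Knauf, 2006). For general $k$, the bound of Matúš (2009) gives $(n-k)\log 2$. Rauh (2011) computed the case $n=4$, $k=2$, and Alexandr and Hoşten (2023) give further algorithms and treat reducible models. For the ratio of the two entropies, Han's (1978) inequality gives the bound $n/k$.

More is known for special stored distributions. When they are uniform, the problem is essentially that of orthogonal arrays (Rao, 1947). Gavinsky and Pudlák (2016) bound the entropy of $k$-wise independent variables, and Albanna et al. (2017) compare the least and greatest entropies under pair constraints.

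Here the stored distributions are arbitrary. We show that Rao's bound still governs the additive error, and we find the order of the ratio throughout the range of $k$. The ratio is the harder part. It requires a stable form of the fact that a distribution with small support has only extensions with small support.

## II. TWO MEASURES OF THE WORST CASE

Let $\Omega=\{-1,1\}^n$ and $1\le k<n$. Logarithms are natural, and $H$ denotes entropy. Write $P\sim Q$ if $P$ and $Q$ have the same $k$th order component distributions. Equivalently, $E_Pf=E_Qf$ for every polynomial $f$ of degree at most $k$.

Let $P^*$ be the distribution of greatest entropy with $P^*\sim P$. By Csiszár (1975), Lewis's closeness measure is
$$I_{P-P^*}=\sum_xP(x)\log\frac{P(x)}{P^*(x)}=H(P^*)-H(P).$$
Thus an ideal code designed from $P^*$ spends $H(P^*)$ per sequence where $H(P)$ would suffice. Define
$$\Delta(n,k)=\max_{P\sim Q}\,[H(Q)-H(P)],\qquad \Lambda(n,k)=\sup_{P\sim Q,\ H(P)>0}\frac{H(Q)}{H(P)}.$$
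These are the worst additive error and the worst ratio for the maximum entropy method.

Let $V(n,r)$ be the number of sequences within Hamming distance $r$ of a given one. Put $t=\lfloor k/2\rfloor$ and
$$R=\begin{cases}V(n,t),&k\text{ even},\\ 2V(n-1,t),&k\text{ odd},\end{cases}\qquad L=\log\frac{2n}{k},\qquad \nu=\frac n{k^2}+\frac n{kL}.$$
An orthogonal array of strength $k$ is a list of sequences whose empirical distribution has uniform $k$th order components.

**Theorem 1.** *For all $1\le k<n$,*
$$\log R\ \le\ n\log2-\Delta(n,k)\ \le\ 2\log R .$$
*The first inequality is an equality whenever an orthogonal array of strength $k$ with $R$ rows exists. For fixed $k$,*
$$\Delta(n,k)=n\log2-\lfloor k/2\rfloor\log n+O_k(1),$$
*and $\Delta(n,2)=n\log 2-\log n+o(1)$.*

**Theorem 2.** *There are absolute constants $c,C>0$ such that $c\nu\le\Lambda(n,k)\le C\nu$ for all $1\le k<n$. For fixed $k$ and $n\to\infty$, $\Lambda(n,k)=(1+o(1))\,n/k^2$.*

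When $k$ grows with $n$, we do not close the factor of two in Theorem 1 or find the best constants in Theorem 2.

Below, the constants in $O(\cdot)$ are absolute. We use the function $\varphi(p)=p\log(e/p)$. It is increasing and concave on $[0,1]$, and it bounds the entropy of a binary variable with probability $p$. Also $\log V(n,pn)\le n\varphi(p)$. Finally $\nu\ge e^L/(2L)$, so $\nu\ge1$ and $L=O(\nu)$.

## III. A BOUND ON THE CLOSENESS MEASURE

We prove Theorem 1 by exhibiting an approximation in closed form.[^1]

[^1]: The two entropy comparisons below are finite forms of the inequalities of Berezin (1972) and Lieb (1973). Bach (2023) uses such matrix entropies to bound Shannon quantities.

For even $k$, let $\mathcal A$ consist of the sets of at most $t$ indices. For odd $k$, let it consist of the sets with at most $t$ indices other than the first. Then $|\mathcal A|=R$, and any two members differ in at most $k$ indices. Define the unit vectors
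$$v_x=R^{-1/2}\Big(\prod_{i\in A}x_i\Big)_{A\in\mathcal A}.$$
The matrix $M=\sum_xP(x)v_xv_x^T$ is determined by the stored distributions. Let $\mu_j$ be its eigenvalues and $e_j$ orthonormal eigenvectors, and put $c_j(x)=\langle v_x,e_j\rangle^2$. Since $\sum_xv_xv_x^T=(2^n/R)I$, every $Q\sim P$ satisfies
$$\sum_jc_j(x)=1,\qquad\sum_xc_j(x)=2^n/R,\qquad \sum_xQ(x)c_j(x)=\mu_j .$$

Now put
$$P'(x)=Z^{-1}\prod_j\mu_j^{\,c_j(x)},$$
where $0^0=1$ and $Z$ is the normalizing constant. The inequality of arithmetic and geometric means gives $Z\le\sum_{x,j}c_j(x)\mu_j=2^n/R$. Hence
$$H(Q)\le-\sum_xQ(x)\log P'(x)\le n\log2-\log R+H(\mu).$$

The matrix with entries $\sqrt{P(x)P(y)}\,\langle v_x,v_y\rangle$ has the same nonzero eigenvalues as $M$, and its diagonal is $P$. The diagonal of a symmetric matrix is a doubly stochastic image of its spectrum, so $H(\mu)\le H(P)$. This proves the first inequality of Theorem 1. Taking $Q=P$ shows that the explicit approximation $P'$ meets the same bound.

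For the converse, suppose an orthogonal array of strength $k$ has $r$ rows. Comparing its distribution with the uniform one gives $\Delta\ge n\log2-\log r$. This proves the statement about equality. The rest follows from three standard constructions (Hedayat, Sloane, and Stufken, 1999).

1. Varshamov's construction gives $r\le2V(n-1,k-1)\le V(n,k)$. Since $V(m,2t)\le V(m,t)^2$, it also gives $r\le R^2$.
2. Duals of BCH codes give $r\le2(2n)^t$. For fixed $k$, $\log R=t\log n+O_k(1)$.
3. Paley's Hadamard matrices give strength two and $r=p+1$ for every prime $p\ge n$ with $p\equiv3\pmod4$. Such a prime exists with $p=(1+o(1))n$.

## IV. DISTRIBUTIONS THAT ARE BADLY APPROXIMATED

We next prove the lower bounds in Theorem 2. Varshamov's array gives
$$\Lambda\ge \frac{n\log2}{\log V(n,k)}\ge\frac{n\log 2}{k\log(en/k)},$$
which accounts for the term $n/(kL)$.

The other term comes from approximate inclusion–exclusion (Linial and Nisan, 1990). Let $U_w$ be uniform on the sequences at distance $w$ from a fixed sequence. If $f$ has degree at most $k$, then $E_{U_w}f$ is a polynomial of degree at most $k$ in $w$.

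Choose integers $0=w_0<w_1<\dots<w_k\le n$, and let $\ell_j$ be the value at $1$ of the $j$th Lagrange basis polynomial for these nodes. Then the signed measure
$$U_1-U_0-\sum_{j\ge1}\ell_j(U_{w_j}-U_0)$$
annihilates every such $f$. Split $\ell_j$ into positive and negative parts, and put
$$\alpha=\sum_{j\ge1}\ell_j^+U_{w_j},\qquad \alpha'=U_1+\sum_{j\ge1}\ell_j^-U_{w_j}.$$
Complete $\varepsilon\alpha$ and $\varepsilon\alpha'$ to probability distributions $P$ and $Q$ by adding multiples of $U_0$. Then $P\sim Q$. As $\varepsilon\to0$, their entropies are asymptotic to $\varepsilon\log(1/\varepsilon)$ times the masses of $\alpha$ and $\alpha'$. Therefore
$$\Lambda\ge 1\Big/\sum_{j\ge1}\ell_j^+ .\tag{1}$$

If $k^2\le n$, take $w_j=mj^2$ with $m=\lfloor n/k^2\rfloor$, as in Špalek (2008). Then
$$|\ell_j|\le\frac1{mj^2}\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2\,(k!)^2}{mj^2(k-j)!\,(k+j)!}\le\frac2{mj^2},$$
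so $\Lambda\ge m/4$. If $k^2>n$, then $\Lambda\ge1>n/k^2$. Together these bounds give $\Lambda\ge c\nu$.

For fixed $k$, take instead the integers nearest to $n\sin^2(j\pi/2k)$. Then $n\ell_j$ tends to the derivative at zero of the $j$th basis polynomial for the nodes $\sin^2(j\pi/2k)$. This derivative is positive exactly for odd $j$. The polynomial of degree $k$ defined by
$$g_k(\sin^2\theta)=\sin^2k\theta\tag{2}$$
equals one at the odd nodes and zero at the even nodes. So $n\sum\ell_j^+\to g_k'(0)=k^2$, and (1) gives $\Lambda\ge(1-o(1))n/k^2$.

## V. NEARLY DEGENERATE EXTENSIONS

If $P$ is carried by a small set, so is every $Q\sim P$. This follows from the bounds on polynomial closures of Keevash and Sudakov (2005) and Nie and Wang (2015). For entropy we need a version that tolerates probability outside the set.

**Lemma.** *There is an absolute constant $L_0$ with the following property. Let $k\ge8$, $L\ge L_0$, and $S\ge\log(k/2)$. For each set $A\subset\Omega$ with $|A|\le e^S$ there is a set $\bar A$ with $\log|\bar A|=O(S\nu)$ such that*
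$$Q(\Omega\setminus\bar A)\le9\,P(\Omega\setminus A)\qquad\text{whenever }P\sim Q.$$

The proof uses ideas from quantum query complexity, in real linear algebra. The matrix $\Gamma$ of Step 2 plays the role of an adversary matrix. Step 3 is the catalyst construction of Belovs and Yolcu (2023), combined with the polynomial method of Beals et al. (2001). The range treated in Step 4 is related to oracle identification (Kothari, 2014).

*Step 1. Parameters and reduction.* If $S>kL$, take $\bar A=\Omega$. Otherwise put $T=\lfloor k/2\rfloor$, $s=S+3$, and $J=L/4$. There are two cases.

- In Case 1, $S\le k/L^2$. Put $U=s+3$, $\lambda=36(U+1)/T$, and $\beta=\lambda$.
- In Case 2, $S>k/L^2$. Put $U=s+1+J$, $\lambda=36(U+1)/T$, and $\beta=12\lambda/J$.

In both cases let $w=n\beta^2$ and $N=\lceil8e^UV(n,w)\rceil$.

We check that $\log N=O(S\nu)$. First, $U=O(S+L)=O(S\nu)$. Next, $\log V(n,w)\le n\varphi(\min\{1,\beta^2\})$, which is both $O(n\beta)$ and $O(n\beta^{3/2})$.

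- In Case 1, $\beta=O(S/k)$, so $n\beta^{3/2}=O(Sn/(kL))$.
- In Case 2 with $S\ge L$, $n\beta=O(Sn/(kL))$.
- In Case 2 with $S<L$, $\beta=O(1/k)$, so $\log V(n,w)=O(n\log k/k^2)=O(Sn/k^2)$.

If $N>2^n$, take $\bar A=\Omega$. Otherwise let $\mathcal F$ be the compact convex set of functions $f:\Omega\to[0,1]$ that have degree at most $k$ and vanish on $A$. We shall prove:

> For every distribution $\pi$ with $\max_x\pi(x)\le1/N$, some $f\in\mathcal F$ has $E_\pi f\ge1/9$.

By the minimax theorem, a single $f$ then serves for all such $\pi$. So $\bar A=\{f<1/9\}$ has fewer than $N$ points, and
$$Q(\Omega\setminus\bar A)\le9E_Qf=9E_Pf\le9P(\Omega\setminus A).$$

*Step 2. An extremal matrix.* Fix $\pi$, and index matrices by its support. Let $Z_i$ be diagonal with entries $x_i$. Call $(X_1,\dots,X_n)$ feasible if each $X_i$ is positive semidefinite and so is
$$\rho=\sqrt\pi\,\sqrt\pi^{\,T}+\sum_i(Z_iX_iZ_i-X_i).\tag{3}$$
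The diagonal of $\rho$ is always $\pi$. Define
$$\gamma(u)=\begin{cases}\log(1/u),&u\ge e^{-U},\\ U+(\log(1/u)-U)/n,&u<e^{-U},\end{cases}\qquad \Phi(u)=\int_0^u\gamma .$$
Then $0\le\operatorname{tr}\Phi(\rho)\le U+(1+n\log2)/n\le U+1$.

Choose a feasible point maximizing $\operatorname{tr}\Phi(\rho)-\lambda\sum_i\operatorname{tr}X_i$. A maximizer exists by compactness. Comparison with $X_i=0$ gives
$$\sum_i\operatorname{tr}X_i\le(U+1)/\lambda=T/36.\tag{4}$$

The optimal $\rho$ is nonsingular. Indeed, $\operatorname{diag}\pi$ arises from a feasible point, by applying $\rho\mapsto(\rho+Z_i\rho Z_i)/2$ for each $i$ in turn. Move a fraction $\varepsilon$ toward that point. Every eigenvalue, and the penalty, changes by a bounded multiple of $\varepsilon$. A zero eigenvalue becomes at least $\varepsilon\min\pi$. Since $\Phi(u)/u\to\infty$ at zero, a singular $\rho$ would be improved.

Put $\Gamma=\gamma(\rho)$. We may add a small positive semidefinite matrix to any $X_i$, so optimality gives $Z_i\Gamma Z_i-\Gamma\preceq\lambda I$. Conjugating by $Z_i$ gives the opposite bound. Thus $\Gamma Z_i-Z_i\Gamma$ has operator norm at most $\lambda$. Let $\rho_a$ and $e_a$ be the eigenvalues and orthonormal eigenvectors of $\rho$, and put $\gamma_a=\gamma(\rho_a)$. Then
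$$\sum_b\langle e_b,Z_ie_a\rangle^2(\gamma_b-\gamma_a)^2\le\lambda^2\qquad\text{for all }a,i.\tag{5}$$

Let $m$ be the sum of the eigenvalues that are at least $e^{-s}$. Steps 4 and 5 will show that
$$m\le1/2.\tag{6}$$

*Step 3. The polynomial, assuming (6).* Choose vectors such that
$$\rho_{xy}=\sqrt{\pi(x)\pi(y)}\,\langle u_x,u_y\rangle,\qquad (X_i)_{xy}=\sqrt{\pi(x)\pi(y)}\,\langle b_{xi},b_{yi}\rangle .$$
The $u_x$ are unit vectors. Let $b_x=(b_{x1},\dots,b_{xn})$, and let $O_x$ multiply the $i$th block by $x_i$. Fix a unit vector $u_*$ in the space of the $u_x$. Equation (3) says that the families $(u_*,O_xb_x)$ and $(u_x,b_x)$ have the same inner products. So one orthogonal map $W$ takes the first family to the second.

Consider vectors with $T$ blocks of the type of $u_x$ and a last block of the type of $b_x$. For $j=1,\dots,T$ in turn, apply $O_x$ to the last block, and then apply $W$ to the $j$th and last blocks. This orthogonal transformation is defined for every $x\in\Omega$, and its entries have degree at most $T$ in $x$. On the support of $\pi$ it takes
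$$T^{-1/2}(u_*,\dots,u_*,b_x)\quad\text{to}\quad T^{-1/2}(u_x,\dots,u_x,b_x).$$

Let $v_x$ now denote the image of $T^{-1/2}(u_*,\dots,u_*,0)$, and put $\tilde u_x=T^{-1/2}(u_x,\dots,u_x,0)$. Then $|v_x-\tilde u_x|\le2|b_x|/\sqrt T$. By (4), $E_\pi|v_x-\tilde u_x|^2\le1/9$.

Let $\Pi$ project onto the span of the $v_a$ with $a\in A$, and put
$$f(x)=|v_x-\Pi v_x|^2 .$$
Then $f\in\mathcal F$. The matrix $E_\pi\tilde u_x\tilde u_x^T$ has the nonzero eigenvalues of $\rho$, and $\Pi$ has rank at most $e^S$. Hence $E_\pi|\Pi\tilde u_x|^2\le m+e^{S-s}<0.55$. The triangle inequality gives $\sqrt{E_\pi f}\ge\sqrt{0.45}-1/3>1/3$, as required.

*Step 4. Proof of (6) in Case 1.* Here and in Step 5, $\|\cdot\|$ is the Frobenius norm. Let $B$ have eigenvectors $e_a$ and eigenvalues $g_a=(\sqrt{\rho_a}-e^{-U/2})_+$. Then $B^2\preceq\rho$, the rank of $B$ is at most $e^U$, and
$$\|B\|^2\ge(1-e^{-3/2})^2m\ge0.6\,m .$$

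Since $(g_a-g_b)^2\le\frac14(\rho_a+\rho_b)(\gamma_a-\gamma_b)^2$, inequality (5) gives $\|Z_iB-BZ_i\|^2\le\lambda^2/2$. Summing over $i$, with $d$ the Hamming distance,
$$\sum_{x,y}d(x,y)B_{xy}^2\le n\lambda^2/8=w/8 .$$
So the entries with $d(x,y)>w$ contribute at most $1/8$ to $\|B\|^2$.

Let $\Pi_B$ project onto the range of $B$. By the Cauchy–Schwarz inequality,
$$B_{xy}^2\le(B^2)_{xx}(\Pi_B)_{yy}\le(\Pi_B)_{yy}/N.$$
The remaining entries therefore contribute at most $e^UV(n,w)/N\le1/8$. Hence $0.6\,m\le1/4$, which gives (6).

*Step 5. Proof of (6) in Case 2.* Under $\pi$, define
$$\xi_i(x)=x_i-E_\pi[x_i\mid x_1,\dots,x_{i-1}],\qquad \sigma(x)=\sum_i|\xi_i(x)|.$$
Then $x_i\xi_i=|\xi_i|\le2$. Guess each $x_i$ by the sign of its conditional mean, with ties resolved to $+1$. A wrong guess has $|\xi_i|\ge1$, and the set of wrong guesses determines $x$. Thus
$$\pi(\sigma\le w)\le V(n,w)/N\le1/8.\tag{7}$$

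For $l=0,\dots,\lfloor s\rfloor$, let $D_l$ have as columns the vectors $\sqrt{\rho_a}\,e_a$ with $l\le\gamma_a<l+1$ and $\gamma_a\le s$. Empty groups are ignored. Then
$$\sum_lD_lD_l^T\preceq\rho,\qquad\sum_l\|D_l\|^2=m,\qquad D_l^TD_l\preceq e^{-l}I .$$

Let $\Pi_l$ project onto the $e_b$ with $\gamma_b\le l+1+J$, and let $r_l$ be its rank. These $b$ have $\gamma_b\le U$, so $\rho_b=e^{-\gamma_b}$ and $r_l\le e^U$. The matrix $D_l$ has at most $r_l$ columns. Summing a geometric series for each $b$ gives
$$\sum_le^{-l}r_l\le2e^{J+1}.\tag{8}$$

Put $G_l=[Z_1D_l\ \cdots\ Z_nD_l]$. Then $\sum_l\|G_l\|^2\le n$, and (5) gives
$$\sum_l\|(I-\Pi_l)G_l\|^2\le n\lambda^2/J^2.\tag{9}$$

Let $K_l=[K_{l1}\ \cdots\ K_{ln}]$ have as its rows an orthonormal basis of the row space of $\Pi_lG_l$. Put
$$R_l=\sum_iK_{li}^TK_{li},\qquad A_{li}=K_{li}(I+R_l)^{-1/2}.$$
Then $\operatorname{tr}R_l\le r_l$, and both $\sum_iA_{li}A_{li}^T$ and $\sum_iA_{li}^TA_{li}$ are at most $I$.

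We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1). It concerns symmetric martingale differences $M_i$ of order $p$ with $M_i^2\preceq C_i^2$ for fixed symmetric $C_i$. It says that the largest eigenvalue of $\sum M_i$ exceeds $\tau$ with probability at most $p\,e^{-\tau^2/(8v)}$, where $v$ is the operator norm of $\sum C_i^2$. Apply it to
$$M_i=\xi_i\begin{pmatrix}0&A_{li}\\A_{li}^T&0\end{pmatrix},$$
with $p\le2e^U$, $v\le4$, and $\tau^2=32(2U+3)$. There are at most $e^U$ values of $l$. So, except with probability $2e^{-3}<1/8$, all the matrices $\sum_i\xi_i(x)A_{li}$ have operator norm at most $\tau$.

Let $\mathcal G$ be the set of $x$ for which this holds and $\sigma(x)>w$. By (7), $\pi(\mathcal G)\ge3/4$. Let $Y_i$ be diagonal, with entry $\xi_i(x)/\sigma(x)$ on $\mathcal G$ and zero elsewhere. Then $\sum_iY_iZ_i$ is the indicator of $\mathcal G$, and $\sum_iY_i^2\preceq(2/w)I$. With $F_l=[Y_1D_l\ \cdots\ Y_nD_l]$ we obtain
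$$m\le\frac14+\sum_l\langle F_l,(I-\Pi_l)G_l\rangle+\sum_l\langle F_l,\Pi_lG_l\rangle.\tag{10}$$

Since $\sum_l\|F_l\|^2\le2/w$, inequality (9) bounds the first sum by $\sqrt{2n/w}\,\lambda/J=\sqrt2/12<1/8$.

For the second sum, $\langle F_l,\Pi_lG_l\rangle\le\|F_lK_l^T\|\,\|G_l\|$. Let $y_x$ be row $x$ of $D_l$, written as a column. For $x\in\mathcal G$, row $x$ of $F_lK_l^T$ is $\sigma(x)^{-1}\sum_i\xi_i(x)K_{li}y_x$. Its squared length is at most $(\tau/w)^2\,y_x^T(I+R_l)y_x$. The other rows vanish. Summing over $x$,
$$\|F_lK_l^T\|^2\le(\tau/w)^2e^{-l}\operatorname{tr}(I+R_l)\le2(\tau/w)^2e^{-l}r_l .$$
By (8), the square of the second sum in (10) is at most $4ne^{J+1}\tau^2/w^2$.

In Case 2 we have $\beta\ge L^{-3}$, so $w\ge nL^{-6}$. Also $\tau^2=O(kL)$ and $k/n=2e^{-L}$. The last bound is therefore $O(L^{13}e^{-3L/4})$, which is less than $1/64$ once $L\ge L_0$. Now (10) gives $m\le1/2$, and the lemma is proved.

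## VI. THE UPPER BOUND ON THE ENTROPY RATIO

Let $P\sim Q$. Splitting the variables into blocks of size at most $k$ gives $H(Q)\le\lceil n/k\rceil H(P)$. This suffices when $k<8$ or $L<L_0$, so assume neither holds.

For $j\ge0$ put $S_j=2^j\log(k/2)$. Let $A_j$ consist of the sequences with $P(x)\ge e^{-S_j}$, or of one most probable sequence if there are none. Then $|A_j|\le e^{S_j}$. Put $\varepsilon_j=P(\Omega\setminus A_j)$. Every $x\notin A_j$ has $\log(1/P(x))>S_j$, and every $x\notin A_0$ has $P(x)\le\varepsilon_0$. Hence
$$\sum_jS_j\varepsilon_j\le2H(P),\qquad \varepsilon_0S_0\le H(P),\qquad\varepsilon_0\log(1/\varepsilon_0)\le H(P).\tag{11}$$

The set $A_0$ has at most $k/2$ members. Given $x$, repeatedly read the first variable on which the remaining members disagree, and discard the members that conflict with $x$. Fewer than $k/2$ readings leave a single member $a(x)$, and $a(x)=x$ on $A_0$. Each event $\{a(x)=a\}$ has an indicator of degree at most $k/2$. So $a(x)$ has the same distribution under $P$ and $Q$, and its entropy is at most $H(P)$.

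Put $r=\lfloor k/2\rfloor+1$ and define a polynomial of degree $r-1$ by
$$g(\sin^2\theta)=1-\frac{\sin^2r\theta}{r^2\sin^2\theta}=\frac2{r^2}\sum_{i,j=1}^r\sin^2\big((i-j)\theta\big).$$
On $[0,1]$ it satisfies
$$\tfrac1{10}\min\{1,r^2u\}\le g(u)\le1,\qquad g(0)=0.$$
For $r\theta\le\pi/2$, the lower bound follows from the second formula and $|\sin z|\ge2|z|/\pi$ on $[-\pi/2,\pi/2]$. For larger $\theta\le\pi/2$, it follows from the first formula and $r\sin\theta\ge\sqrt2$.

Write $d(x)=d(x,a(x))$. The function $g(d(x)/n)$ has degree at most $k$ and vanishes on $A_0$. Therefore
$$E_Q\min\{1,\,r^2d(x)/n\}\le10\,\varepsilon_0.\tag{12}$$
Call $x$ *near* if $r^2d(x)<n$, and *far* otherwise. We bound $H(Q)$ in three parts.

First, $Q(\text{far})\le10\varepsilon_0$. The indicator of being far thus has entropy at most $10\varphi(\varepsilon_0)$, which is $O(H(P))$ by (11).

Second, a near sequence is determined by $a(x)$ and the set of positions where it differs from $a(x)$. Declare this set empty for far sequences. By (12), its expected size is at most $40\varepsilon_0n/k^2$. By subadditivity and (11), its entropy is at most
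$$n\,\varphi(40\varepsilon_0/k^2)=O(n/k^2)\,H(P).$$
So the near sequences contribute $O(\nu)H(P)$.

Third, apply the lemma to each $A_j$. For far $x$, let $j(x)$ be the least $j$ with $x\in\bar A_j$. It exists with $Q$-probability one, because $\varepsilon_j=0$ for large $j$. With $\varepsilon_{-1}=\varepsilon_0$,
$$Q(x\text{ far},\ j(x)=j)\le10\,\varepsilon_{j-1}.$$
Such a sequence is described by $j$ and its position in $\bar A_j$. This takes length $(j+1)\log2+\log|\bar A_j|=O(S_j\nu)$. By (11), the far sequences contribute $O(\nu)H(P)$.

Adding the three parts gives $\Lambda\le C\nu$.

It remains to find the constant for fixed $k$. For $k=1$ the block bound gives $\Lambda\le n$. Let $k\ge2$, and consider pairs $P\sim Q$ with $n\to\infty$ and $H(Q)\ge(n/k^2)H(P)>0$. Then $H(P)\le k^2$.

For any $\delta\in(0,1)$, a set $A$ of at most $e^{k^2/\delta}$ sequences has $P(A)\ge1-\delta$. Group the variables by their values on $A$. There are at most $2^{|A|}$ groups. Two variables in one group differ with probability at most $\delta$ under $P$, and hence under $Q$. Thus $H(Q)\le2^{|A|}\log2+n\varphi(\delta)$. It follows that $H(Q)=o(n)$, and so $H(P)\to0$.

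Consequently one sequence $x_0$ has $P(x_0)=1-\varepsilon$ with $\varepsilon\to0$, and $H(P)\ge\varepsilon\log(1/\varepsilon)$. Fix $\eta\in(0,1)$. Choose $\theta_0>0$ so that the polynomial (2) satisfies $g_k(u)\ge(1-\eta)k^2u$ on $[0,\theta_0]$. Put $u=d(x,x_0)/n$. Both $E_Qu$ and $E_Qg_k(u)$ equal their values under $P$, which are at most $\varepsilon$. Separating the event $u>\theta_0$ as before gives
$$H(Q)\le\varphi(\varepsilon/\theta_0)+(\varepsilon/\theta_0)\,n\log2+n\,\varphi\!\left(\frac{\varepsilon}{(1-\eta)k^2}\right).$$
After division by $n\varepsilon\log(1/\varepsilon)$, the right side tends to $1/((1-\eta)k^2)$. Letting $\eta\to0$ completes the proof of Theorem 2.

## VII. COMPARISON WITH PRODUCT APPROXIMATIONS

Lewis suggested replacing the full extension by the best product approximation. Such a product consists of conditional distributions of $P$, each introducing new variables given some earlier ones. Its worst case is easily bounded, even when the factors are chosen with knowledge of $P$.

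**Proposition.** *For $n\ge3$ and $1\le k<n$ there is a distribution $P$ with $H(P)\le k\log2+3\log n$ such that every product approximation $P'$ with at most $k$ variables in each factor has*
$$-\sum_xP(x)\log P'(x)\ge n\log2-1.$$

To prove this, let $P$ be the empirical distribution of $M=2^kn^3$ independent uniform sequences. By the method of types, a given $k$th order component has entropy below $k\log2-1/n$ with probability at most $(M+1)^{2^k}e^{-M/n}$. This is less than $n^{-k}$. So for some choice of the sequences, every component of order at most $k$ is within $1/n$ of its largest possible entropy.

The sum in the proposition is the sum of the conditional entropies of the factors. Each is at least $\log2$ per new variable, less $1/n$. There are at most $n$ factors, which proves the result.

For $k\ge\max\{2,\log n\}$, products therefore have worst-case ratio at least a constant times $n/k$. In the worst case their error is only $O(k)$ below $n\log2$. For the maximum entropy extension the corresponding quantities are of order $n/(kL)$ and $kL$, by Theorems 2 and 1. Using all the stored distributions gains a factor of order at least $\log(2n/k)$ on both measures.

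*Example 1. Exact values.* Hadamard matrices and the Golay codes supply arrays with exactly $R$ rows. In particular,
$$\Delta(n,2)=n\log2-\log(n+1)$$
whenever a Hadamard matrix of order $n+1$ exists. Table I lists some exact values.

**TABLE I**

| $n$ | $k$ | Array | Earlier bound $n-k$ (bits) | $\Delta(n,k)$ (bits) |
|---|---|---|---|---|
| 7 | 2 | Hadamard | 5 | 4 |
| 15 | 2 | Hadamard | 13 | 11 |
| 1023 | 2 | Hadamard | 1021 | 1013 |
| 16 | 3 | Hadamard | 13 | 11 |
| 23 | 6 | Golay | 17 | 12 |
| 24 | 7 | Golay | 17 | 12 |

*Example 2. Very high orders.* If $1\le n-k=o(\sqrt n)$, then $R=(\frac12-o(1))2^n$. Theorem 1 bounds the error by $1+o(1)$ bits, where the earlier bound allowed $n-k$ bits. The uniform distribution on sequences of even parity shows that one bit is lost.
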